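# Minimax-Optimal Finite-Time Rates for Neural Q-Learning with a Target Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For Q-learning with a deep ReLU network trained on one Markov trajectory of length $T$, Xu and Gu (2020) proved a mean squared error of $\tilde O(T^{-1/2})$, up to approximation error. The faster rate obtained since then for deep networks needs smooth activations and a lower bound on the nonzero eigenvalues of the feature covariance. We show that no eigenvalue condition is needed to beat $T^{-1/2}$. We study a first-order, projection-free variant of the algorithm that uses a moving-average target network, weight decay, clipped targets and spaced updates. Under the assumptions of Xu and Gu, its last iterate converges at a rate determined by the effective dimension of the tangent features. The rate is $\tilde O(T^{-d/(2d-1)})$ for every distribution of $d$-dimensional inputs, and $\tilde O(n/T)$ when the feature covariance has rank $n$. A matching lower bound shows that the exponent $d/(2d-1)$ is optimal among all estimators.

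## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the optimal action-value function from observed transitions. Combined with deep networks, it underlies much of modern reinforcement learning (Mnih et al., 2015). This combination is hard to analyze because the model is nonlinear, the regression target contains a maximum of the current estimate, and the samples are dependent.

Cai et al. (2019) proved an $O(T^{-1/2})$ rate for two-layer networks and independent samples. Xu and Gu (2020) extended it to deep ReLU networks and Markovian data. Ke et al. (2024) obtained $\tilde O(1/(\lambda_0^2T))$ for smooth activations, assuming that every nonzero eigenvalue of the tangent feature covariance is at least $\lambda_0$. Since this covariance has bounded trace, their assumption limits its rank to $O(1/\lambda_0)$ at every width. All three works project the iterates onto a ball of prescribed radius. They leave open the optimal rate when the network is used as a nonparametric model.

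In this paper we determine that rate and attain it with stochastic semi-gradient steps. The proof shows that a slowly moving target network, coupled to weight decay, follows a preconditioned Q-learning recursion, although the algorithm never forms a matrix. Our contributions are as follows.

- We prove a last-iterate bound in terms of the effective dimension. It requires no eigenvalue lower bound, Bellman completeness or projection, and it holds for all comparison radii at once.
- We deduce the rate $\tilde O(T^{-(p+1)/(2p+1)})$ when the input directions have covering dimension $p$, where one can always take $p=d-1$. Under the eigenvalue condition of Ke et al. (2024), we obtain $\tilde O(1/(\lambda_0T))$. The width needed for accuracy $\epsilon$ remains $\tilde O(\epsilon^{-6})$, as in Xu and Gu (2020).
- We prove that the exponent $(p+1)/(2p+1)$ is minimax optimal. We also give a three-state example on which our algorithm has error $\tilde O(1/T)$, while the linearized plain update has average error $\Omega(T^{-1/2})$ for every constant step size.

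Table 1 compares these results with the closest earlier ones.

**Table 1.** Mean squared error of neural Q-learning, up to logarithms and approximation error. Here $\tau$ is a mixing time.

| | Markovian data | Network | Projection-free | Eigenvalue-free | Rate |
|---|---|---|---|---|---|
| Cai et al. (2019) | ✗ | two-layer ReLU | ✗ | ✓ | $1/\sqrt T$ |
| Xu and Gu (2020) | ✓ | deep ReLU | ✗ | ✓ | $\tau/\sqrt T$ |
| Ke et al. (2024) | ✓ | deep smooth | ✗ | ✗ | $\tau/(\lambda_0^2T)$ |
| This paper | ✓ | deep ReLU | ✓ | ✓ | $(\tau/T)^{d/(2d-1)}$ |
| This paper | ✓ | deep ReLU | ✓ | ✗ | $\tau/(\lambda_0T)$ |

**Notation** We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The letters $C,c$ denote positive constants that may change between lines. They are universal unless stated otherwise, and $C_L$ depends only on the depth $L$. The notation $\tilde O$ hides logarithmic factors.

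## 2 Related Work

**Neural function approximation** Besides the works in Table 1, Tian et al. (2023) and Cayci et al. (2023) studied neural temporal difference (TD) learning. The latter includes a projection-free result for two layers. Fan et al. (2020) and Halgryn et al. (2026) analyzed fitted Q-iteration, which relies on solving a neural regression problem in each round. In supervised regression, optimal rates for wide networks were proved by Nitanda and Suzuki (2021), Hu et al. (2021) and Zhou et al. (2026). The exponent $d/(2d-1)$ appears in Hu et al. (2021).

**Fast rates for policy evaluation** Kobeissi and Berthier (2026) proved an eigenvalue-free $O(n/T)$ rate for averaged TD(0) with $n$ linear features and independent samples. Lee and Orabona (2026) treated unprojected linear TD with Markovian data, with a fast rate that depends on curvature. Duan et al. (2024) gave matching upper and lower bounds for kernel least-squares TD. These results concern a linear fixed-point equation, whereas Q-learning contains a maximum. Our complexity measure is the effective dimension from kernel regression (Caponnetto and De Vito, 2007).

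**Target networks** Each ingredient of our algorithm is known. Moving-average targets were used by Lillicrap et al. (2016). In linear Q-learning, target networks were combined with ridge regularization by Zhang et al. (2021) and with clipping by Chen et al. (2023); see also Lee (2026). Spacing updates is a standard treatment of Markovian noise (Nagaraj et al., 2020). Fellows et al. (2023) and Wu et al. (2025) interpret target networks as reconditioning the TD update, and Devraj and Meyn (2017) precondition Q-learning explicitly. Our change of variables is in the spirit of two-time-scale decoupling (Konda and Tsitsiklis, 2004). What we add is a Lyapunov function that yields effective-dimension rates in the presence of the maximum and of a finite-width network.

## 3 Preliminaries

Consider a Markov decision process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $\mathcal P$, reward $r:\mathcal S\times\mathcal A\to[-1,1]$ and discount $\gamma\in(0,1)$. A fixed learning policy $\pi$ generates one trajectory $(s_t,a_t)$. Let $\mu$ be its stationary state distribution, and define

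$$
\|Q\|_\mu^2=\mathbb E_{s\sim\mu,\,a\sim\pi(\cdot|s)}Q(s,a)^2,\qquad
\|Q\|_{\mu,\max}^2=\mathbb E_{s\sim\mu}\max_aQ(s,a)^2 .
$$

Let $\operatorname{clip}$ denote truncation to $[-(1-\gamma)^{-1},(1-\gamma)^{-1}]$. The clipped Bellman operator is

$$
\mathcal TQ(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim\mathcal P(\cdot|s,a)}\operatorname{clip}\big(\max_bQ(s',b)\big).
$$

The optimal action-value function $Q^*$ takes values in the clipping interval, so $\mathcal TQ^*=Q^*$. Jensen's inequality and stationarity give

$$
\|\mathcal TQ-\mathcal TQ'\|_\mu\le\gamma\|Q-Q'\|_{\mu,\max}.\tag{3.1}
$$

## 4 The Neural Q-Learning Algorithm

### 4.1 Neural Network Function Approximation

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfy $\|\phi\|\le1$. For $L\ge2$ and $\sigma(z)=\max\{z,0\}$, let

$$
f(\theta;x)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),
$$

where all hidden layers have width $m$ and $\theta$ collects the weights. As in Cao and Gu (2019), the entries of $\theta_0$ are independent, with law $N(0,2/m)$ in layers $l<L$ and $N(0,1/m)$ in layer $L$. They are independent of the trajectory.

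We use the coordinates $w=\sqrt m(\theta-\theta_0)$ and set

$$
Q_w(s,a)=Q_0(s,a)+f(\theta_0+w/\sqrt m;\phi(s,a))-f(\theta_0;\phi(s,a)).
$$

Here $Q_0$ is any bounded function. The choice $Q_0=f(\theta_0;\phi)$ gives the parameterization of Xu and Gu (2020), and $Q_0=0$ gives the centered network of Chizat et al. (2019). Put

$$
H=2(1-\gamma)^{-1}+2\|Q_0\|_\infty .
$$

### 4.2 Neural Q-Learning with a Target Network

**Algorithm 1**

1. **Input:** trajectory length $T$, spacing $\tau$, step size $\eta$, weight decay $\lambda$.
2. **Initialization:** $w_0=\bar w_0=0$, $N=\lfloor T/\tau\rfloor$, $\nu=\eta\lambda/8$.
3. **For** $k=0,\dots,N-1$, take the transition at time $t=(k+1)\tau-1$ and compute

$$
\begin{aligned}
y_k&=r(s_t,a_t)+\gamma\operatorname{clip}\big(\max_bQ_{\bar w_k}(s_{t+1},b)\big),\\
\Delta_k&=Q_{w_k}(s_t,a_t)-y_k,\qquad g_k=\Delta_k\nabla_wQ_{w_k}(s_t,a_t)+\lambda w_k,\\
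w_{k+1}&=w_k-\eta g_k,\qquad \bar w_{k+1}=(1-\nu)\bar w_k+\nu w_k .
\end{aligned}
$$

4. **Output:** $Q_{\bar w_N}$.

Each update takes one backward pass. In all our bounds, $T$ counts every transition, including the skipped ones.

## 5 Convergence Analysis of Neural Q-Learning

### 5.1 The Linearized Class and Its Effective Dimension

Let $\psi(x)=m^{-1/2}\nabla_\theta f(\theta_0;x)$, and abbreviate $\psi(\phi(s,a))$ to $\psi(s,a)$. Define

$$
\hat Q_w=Q_0+\langle\psi,w\rangle,\qquad
\Sigma=\mathbb E_{\mu,\pi}[\psi\psi^\top],\qquad
d_{\rm eff}(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).
$$

Let $\Pi$ be the $\|\cdot\|_\mu$-orthogonal projection onto the functions $\langle\psi,w\rangle$. The projected Bellman error of $u$ and the approximation error at radius $R$ are

$$
\mathcal E(u)=\|\Pi(\mathcal T\hat Q_u-\hat Q_u)\|_\mu,\qquad
\mathcal E_{\rm app}(R)=\inf_{\|u\|\le R}\|\hat Q_u-Q^*\|_{\mu,\max}.
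$$

The constraint set of Xu and Gu (2020) lies in a ball of radius $R=O(1)$.

### 5.2 The Main Theory

The first assumption is uniform ergodicity.

**Assumption 5.1.** There are $\Lambda>0$ and $\rho\in(0,1)$ such that $\sup_sd_{TV}(\mathbb P(s_t\in\cdot\,|\,s_0=s),\mu)\le\Lambda\rho^t$ for all $t\ge0$.

The second is a regularity condition on the learning policy, of the type introduced by Melo et al. (2008).

**Assumption 5.2.** There is $\kappa\in(0,1)$ such that $\|\mathcal T\hat Q_w-\mathcal T\hat Q_{w'}\|_\mu\le\kappa\|w-w'\|_\Sigma$ for all $w,w'$. We write $\beta=1-\kappa$.

The regularity assumption of Xu and Gu (2020), with their constant $\alpha>1$, gives $\alpha\gamma^2\|\langle\psi,v\rangle\|_{\mu,\max}^2\le\|v\|_\Sigma^2$ for all $v$. By (3.1), it implies Assumption 5.2 with the same $\beta=1-\alpha^{-1/2}$ as theirs. Assumption 5.2 also holds for every $\theta_0$ if $\pi(a|s)\ge\gamma^2/\kappa^2$ for all $(s,a)$.

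Fix $T\ge3$ and $\delta\in(0,1/3)$. Let $\tau\ge1$ be an integer with $\Lambda\rho^{\tau-1}\le T^{-3}$, so that $\tau=O(\log T)$ suffices for a fixed chain. Put

$$
T_{\rm eff}=\frac{\beta T}{\tau\log T}.
$$

**Theorem 5.3.** There are universal constants $C_1,C_2,C_3$ such that the following holds with probability at least $1-\delta$ over $\theta_0$. Suppose that Assumptions 5.1 and 5.2 hold, that

$$
D\ge1+d_{\rm eff}(\lambda),\qquad \eta=\frac1{C_1LD},\qquad \frac{C_2LD}{T_{\rm eff}}\le\lambda\le1,\tag{5.1}
$$

and that

$$
m\ge C_3\max\big\{L^{15}H^2\beta^{-3}\lambda^{-6}\log^6m,\ d^3\log^3(m/\delta)\big\}.\tag{5.2}
$$

Then for every vector $u$,

$$
\mathbb E\big[\|Q_{\bar w_N}-\hat Q_u\|_\mu^2\,\big|\,\theta_0\big]
\le\frac{C\,\mathcal E(u)^2}{\beta^2}+\frac{C\lambda(H^2+\|u\|^2)}{\beta}.
$$

The first term vanishes when $u$ solves the projected Bellman equation. Our main result compares the output with $Q^*$.

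**Theorem 5.4.** On the event and under the conditions of Theorem 5.3,

$$
\mathbb E\big[\|Q_{\bar w_N}-Q^*\|_\mu^2\,\big|\,\theta_0\big]
\le C\inf_{R\ge0}\left\{\frac{\mathcal E_{\rm app}(R)^2}{\beta^2}+\frac{\lambda(H^2+R^2)}{\beta}\right\}.
$$

The rate is therefore the smallest $\lambda$ allowed by (5.1). We say that the inputs have *covering dimension at most $p$* if, for every $\zeta\in(0,1]$, the directions $\phi/\|\phi\|$ of the nonzero inputs are covered by $C_\phi\zeta^{-p}$ balls of radius $\zeta$ centered on the unit sphere. This always holds with $p=d-1$ and a constant $C_\phi$ depending only on $d$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the infinite-width neural tangent kernel $\Theta$, whose formula is recalled in Section 6.3.

**Corollary 5.5.** With probability at least $1-2\delta$, Theorem 5.4 applies with each of the following choices, provided that $\lambda\le1$ and (5.2) holds.

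(a) In general, $D=CL/\lambda$ and $\lambda=C'L\,T_{\rm eff}^{-1/2}$.

(b) If $\operatorname{rank}\Sigma\le n$, then $D=n+1$ and $\lambda=C_2L(n+1)/T_{\rm eff}$.

(c) If the inputs have covering dimension at most $p$, then $D=C\lambda^{-p/(p+1)}$ and
$$\lambda=C'\,T_{\rm eff}^{-(p+1)/(2p+1)},$$
where $C,C'$ depend only on $L$ and $C_\phi$.

If moreover $Q_0=0$ and $Q^*=g\circ\phi$ with $\|g\|_{\mathcal H}\le R$, then in each case the total error is at most $C_L\lambda(H^2+R^2)/\beta^2$.

**Remark 5.6.** Part (c) with $p=d-1$ gives $\tilde O((\tau/T)^{d/(2d-1)})$ with no assumption beyond those of Xu and Gu (2020). Part (a) has dimension-free constants and improves their $\tau/\sqrt T$ to $\sqrt{\tau/T}$. In part (b) one may take $n=|\mathcal S||\mathcal A|$, however ill-conditioned $\Sigma$ is. If the nonzero eigenvalues are at least $\lambda_0$, one may take $n=CL/\lambda_0$. This improves the factor $\lambda_0^{-2}$ of Ke et al. (2024) to $\lambda_0^{-1}$, although their smooth networks need less width.

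**Remark 5.7.** Xu and Gu (2020) state the approximation term in $\|\cdot\|_\mu$ with the factor $(1-\gamma)^{-2}$. Ours uses $\|\cdot\|_{\mu,\max}$ and $\beta^{-2}$. The two forms agree for a single action, and $\|\cdot\|_{\mu,\max}^2\le\|\cdot\|_\mu^2/\inf_{s,a}\pi(a|s)$ in general.

Under our assumptions, $\|\cdot\|_\mu$ alone cannot suffice. Take one state and two actions with the same input. Let $\pi$ always play the first action, whose reward is $0$, and let the second have reward $0$ or $1$. The two MDPs produce identical data, and both are realizable in $\|\cdot\|_\mu$. Yet the optimal value of the first action is $0$ in one and $\gamma/(1-\gamma)$ in the other.

The next theorem shows that Corollary 5.5(c) is optimal in $T$ up to logarithms.

**Theorem 5.8.** Fix $L\ge2$, $\gamma\in(0,1)$ and integers $1\le p\le d-1$. There is $c=c(L,p,\gamma)>0$ such that, for all large $T$, some finite family of MDPs with common $\phi$, $r$ and $\mu$ has the following properties.

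Its inputs lie on a $p$-dimensional great sphere. Each member satisfies Assumption 5.1 with $(\Lambda,\rho)=(1,1/2)$ and Assumption 5.2 with $\kappa=\gamma$, and has $Q^*=g\circ\phi$ with $\|g\|_{\mathcal H}\le1$. Every estimator $\tilde Q$ based on $T$ transitions satisfies, for some member,

$$
\mathbb E\|\tilde Q-Q^*\|_\mu^2\ge c\,T^{-(p+1)/(2p+1)}.
$$

Our last result explains why we modify the update. It concerns the linearized, unprojected form of the recursion of Xu and Gu (2020), in their error criterion.

**Proposition 5.9.** Fix $d,L\ge2$, $\gamma$ and $\delta$, and let $Q_0=0$. For all large $T$ and $m$, there is a three-state, single-action MDP with i.i.d. uniform states and $Q^*=g\circ\phi$, $\|g\|_{\mathcal H}\le1$, such that the following holds with probability at least $1-2\delta$ over $\theta_0$. For every constant $\eta>0$, the recursion

$$
w_{t+1}=w_t-\eta\big(\hat Q_{w_t}(s_t)-r(s_t)-\gamma\hat Q_{w_t}(s_{t+1})\big)\psi(s_t),\qquad w_0=0,
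$$

satisfies $T^{-1}\sum_{t<T}\mathbb E[\|\hat Q_{w_t}-Q^*\|_\mu^2\,|\,\theta_0]\ge c/\sqrt T$, where $c=c(L,\gamma)>0$.

On this MDP, Algorithm 1 with a sufficiently wide network has error $\tilde O(1/T)$ by Corollary 5.5(b).

## 6 Proof of the Main Results

The lemmas of this section are proved in Appendix A, and the lower bounds in Appendix B. The first lemma controls the linearization error as a function of the distance from initialization.

**Lemma 6.1.** For suitable universal constants, put

$$
K=C_0L\ge1,\qquad \varepsilon_m=CL^{5/2}m^{-1/6}\sqrt{\log m},\qquad R_m=c\sqrt m\,L^{-6}\log^{-3}m .
$$

Suppose $m\ge Cd^3\log^3(m/\delta)$. With probability at least $1-\delta$, for all inputs in the unit ball and all $w$ with $1+\|w\|\le R_m$,

$$
\|\nabla Q_w\|^2\le K,\qquad
\|\nabla Q_w-\psi\|\le\varepsilon_m(1+\|w\|^2)^{1/6},\qquad
|Q_w-\hat Q_w|\le\varepsilon_m(1+\|w\|^2)^{2/3}.
$$

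From now on we condition on a $\theta_0$ in this event. Set $c_0=1/1600$ and $C_1=C_0/c_0$, so that $\eta=c_0/(KD)$. For large $C_3$, condition (5.2) gives

$$
\varepsilon_m^2H^{2/3}\le c_0\beta\lambda^2,\qquad 1+H\sqrt{2/\lambda}\le R_m .\tag{6.1}
$$

In particular,

$$
\varepsilon_m^2U^{1/3}\le2c_0\beta\lambda\qquad\text{whenever }0\le U\le3H^2/\lambda.\tag{6.2}
$$

Let $U_k=H^2+\|w_k\|^2$ and $\bar U_k=H^2+\|\bar w_k\|^2$. The next lemma replaces the projection step.

**Lemma 6.2.** For every sequence of transitions and every $k$, both $\|w_k\|^2$ and $\|\bar w_k\|^2$ are at most $2H^2/\lambda$. Moreover, $\Delta_k^2\le2KU_k$ and

$$
U_{k+1}^{4/3}\le(1-\eta\lambda)U_k^{4/3}-\eta U_k^{1/3}\Delta_k^2+6\eta H^2U_k^{1/3}.\tag{6.3}
$$

Fix $u$, and define

$$
A=\Sigma+\lambda I,\qquad e_k=w_k-u,\qquad \bar e_k=\bar w_k-u,\qquad G_k=\|e_k\|^2+\|\bar e_k\|^2 .
$$

The Lyapunov function is

$$
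V_k=\|\bar e_k+z_k\|_A^2+\|z_k\|_A^2,\qquad\text{where } z_k=\tfrac\lambda8A^{-1}e_k .
$$

Since $\|z_k\|_A^2\le\lambda\|e_k\|^2/64$, we have

$$
\tfrac12\|\bar e_k\|_A^2\le V_k\le2\|\bar e_k\|_\Sigma^2+2\lambda G_k.\tag{6.4}
$$

In the next two lemmas, the transitions used by the algorithm are taken to be independent, with $s\sim\mu$, $a\sim\pi(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. We return to the Markov chain by coupling. Let $\mathbb E_k$ denote expectation given the first $k$ updates, and put

$$
h_k=Ae_k-\mathbb E_kg_k,\qquad S_k=2\|w_k-\bar w_k\|_A^2+3\,\mathbb E_k\|g_k\|_{A^{-1}}^2 .
$$

**Lemma 6.3.** For every $k$,

$$
\mathbb E_kV_{k+1}\le V_k+\nu\Big(\|h_k\|_{A^{-1}}^2-\|\bar e_k\|_\Sigma^2-\frac\lambda{16}G_k\Big)+\nu^2S_k .
$$

The noise enters in the $A^{-1}$ norm, which is the source of the effective dimension. The maximum over actions enters the first-order term only through the norm of $h_k$, so we never need to differentiate it.

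**Lemma 6.4.** For every $k$, we have $\nu S_k\le5c_0\lambda(U_k+\bar U_k)$ and

$$
\|h_k\|_{A^{-1}}^2\le\kappa\|\bar e_k\|_\Sigma^2+\frac{2\mathcal E(u)^2}\beta+2\lambda\|u\|^2+8c_0\lambda(U_k+\bar U_k)+\frac{2\varepsilon_m^2}\lambda U_k^{1/3}\,\mathbb E_k\Delta_k^2 .
$$

### 6.1 Proof of Theorem 5.3

Put $M=H^2+\|u\|^2$ and $\Phi_k=V_k+\frac14\varepsilon_m^2U_k^{4/3}$.

**Independent transitions.** Insert Lemma 6.4 into Lemma 6.3, and add $\varepsilon_m^2/4$ times the conditional expectation of (6.3). The terms containing $\mathbb E_k\Delta_k^2$ cancel, because $2\nu/\lambda=\eta/4$. By (6.1) and $H^{4/3}\le U_k^{2/3}$, the last term of (6.3) contributes

$$
\tfrac32\eta\,\varepsilon_m^2H^2U_k^{1/3}\le12c_0\nu\lambda U_k .
$$

The terms proportional to $U_k$ or $\bar U_k$ thus total at most

$$
25c_0\nu\lambda(U_k+\bar U_k)\le25c_0\nu\lambda(4M+2G_k)=\nu\lambda\Big(\frac M{16}+\frac{G_k}{32}\Big).
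$$

Therefore

$$
\begin{aligned}
\mathbb E_k\Phi_{k+1}
&\le\Phi_k-\nu\Big(\beta\|\bar e_k\|_\Sigma^2+\frac\lambda{32}G_k+2\varepsilon_m^2U_k^{4/3}\Big)+\nu\Big(\frac{2\mathcal E(u)^2}\beta+3\lambda M\Big)\\
&\le\Big(1-\frac{\nu\beta}{64}\Big)\Phi_k+\nu\Big(\frac{2\mathcal E(u)^2}\beta+3\lambda M\Big),
\end{aligned}
$$

where the second step uses (6.4). By (6.1) and (6.4), $\Phi_0\le6KM$.

For large $C_2$, condition (5.1) implies $N\ge T/(2\tau)$, $\lambda\ge K/T$, and

$$
\frac{\nu\beta N}{64}\ge\frac{c_0\lambda\beta T}{1024KD\tau}\ge\log T .
$$

Iterating the recursion yields

$$
\mathbb EV_N\le6\lambda M+\frac{128\,\mathcal E(u)^2}{\beta^2}+\frac{192\lambda M}\beta.\tag{6.5}
$$

**Markovian transitions.** The first $k$ updates depend only on the trajectory up to the state $s_{k\tau}$. The next transition used starts $\tau-1$ steps later, so its conditional law is within $T^{-3}$ of the stationary law in total variation. By successive coupling, the joint law of the $N$ transitions used is within $NT^{-3}\le T^{-2}$ of the product law.

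Lemma 6.2 and (6.4) give $0\le V_N\le32KM/\lambda$ for every sequence of transitions. Passing to the Markov chain therefore adds at most $32KM/(\lambda T^2)\le32\lambda M$ to (6.5).

**The network output.** By Lemma 6.1, (6.2) and (6.4),

$$
\|Q_{\bar w_N}-\hat Q_u\|_\mu^2
\le2\|\bar e_N\|_\Sigma^2+2\varepsilon_m^2\bar U_N^{4/3}
\le2\|\bar e_N\|_\Sigma^2+\lambda\bar U_N
\le4V_N+2\lambda M .
$$

Taking expectations proves the theorem. ∎

### 6.2 Proof of Theorem 5.4

Since $\mathcal TQ^*=Q^*$, inequality (3.1) gives

$$
\mathcal E(u)\le\|\mathcal T\hat Q_u-\mathcal TQ^*\|_\mu+\|Q^*-\hat Q_u\|_\mu\le2\|\hat Q_u-Q^*\|_{\mu,\max}.
$$

Also,

$$
\|Q_{\bar w_N}-Q^*\|_\mu^2\le2\|Q_{\bar w_N}-\hat Q_u\|_\mu^2+2\|\hat Q_u-Q^*\|_{\mu,\max}^2 .
$$

Apply Theorem 5.3, and take the infimum over $\|u\|\le R$ and then over $R$. ∎

### 6.3 Proof of Corollary 5.5

Let $J_0(z)=\frac12+\frac1\pi\arcsin z$ and $J_1(z)=zJ_0(z)+\frac1\pi\sqrt{1-z^2}$. For unit vectors $x,x'$, put $\varrho_0=\langle x,x'\rangle$ and $\varrho_{l+1}=J_1(\varrho_l)$. The neural tangent kernel is

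$$
\Theta(x,x')=\sum_{l=0}^{L-1}\varrho_l\prod_{j=l}^{L-2}J_0(\varrho_j),\tag{6.6}
$$

extended by positive homogeneity in each argument (Arora et al., 2019).

Let $B$ be the diagonal matrix that multiplies the coordinates of layers $l<L$ by $\sqrt2$ and leaves the last layer unchanged. Put $\tilde\psi=B\psi$.

**Lemma 6.5.** Suppose $m\ge Cd^3\log^3(m/\delta)$ and $R_m\ge1$. With probability at least $1-2\delta$, the event of Lemma 6.1 holds, and for all unit vectors $x,x'$,

$$
|\langle\tilde\psi(x),\tilde\psi(x')\rangle-\Theta(x,x')|\le C_L\varepsilon_m,\qquad
\|\psi(x)-\psi(x')\|^2\le C_L(\|x-x'\|+\varepsilon_m).
$$

Parts (a) and (b) of the corollary follow from $d_{\rm eff}(\lambda)\le\min\{K/\lambda,\operatorname{rank}\Sigma\}$.

For (c), take a $\zeta$-cover $x_1,\dots,x_n$ of the input directions, with $n\le C_\phi\zeta^{-p}$. Let $\mathcal V$ be the span of the vectors $\psi(x_i)$. By Ky Fan's principle, the eigenvalues of $\Sigma$ after the largest $n$ sum to at most $\mathbb E\operatorname{dist}(\psi,\mathcal V)^2$. By homogeneity and Lemma 6.5, this is at most $C_L(\zeta+\varepsilon_m)$. Since $\varepsilon_m\le\lambda$,

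$$
d_{\rm eff}(\lambda)\le C_\phi\zeta^{-p}+C_L(\zeta/\lambda+1).
$$

Choosing $\zeta=\lambda^{1/(p+1)}$ gives the stated $D$. Condition (5.1) then reads $\lambda^{(2p+1)/(p+1)}\ge C/T_{\rm eff}$, which gives the stated $\lambda$.

For the last claim, let $\omega$ range over finitely supported real weights on the unit ball with $\sum_x|\omega_x|\le1$. The reproducing property, homogeneity and Lemma 6.5 give

$$
\sum_x\omega_xg(x)\le R\Big(\sum_{x,x'}\omega_x\omega_{x'}\Theta(x,x')\Big)^{1/2}
\le R\Big\|\sum_x\omega_x\tilde\psi(x)\Big\|+R\sqrt{C_L\varepsilon_m}.
$$

The ball $\{\|v\|\le R\}$ is compact and convex, so the minimax theorem yields

$$
\min_{\|v\|\le R}\sup_x|g(x)-\langle\tilde\psi(x),v\rangle|
=\sup_\omega\Big(\sum_x\omega_xg(x)-R\Big\|\sum_x\omega_x\tilde\psi(x)\Big\|\Big)
\le R\sqrt{C_L\varepsilon_m}.
$$

Taking $u=Bv$ shows that $\mathcal E_{\rm app}(\sqrt2R)^2\le C_LR^2\lambda$. Theorem 5.4 completes the proof. ∎

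## 7 Conclusions

With a moving-average target network and weight decay, neural Q-learning attains the minimax exponent over the tangent kernel ball. It does so from one trajectory, without projection or an eigenvalue condition.

Assumption 5.2 remains restrictive, as it is in earlier work, and the tuning requires bounds on $\beta$ and on the mixing time. We do not claim optimal dependence on $\gamma$, $\tau$, $L$ or $m$. It would be interesting to obtain the same rates with an update at every transition, or with a learning policy that changes over time.

## A Proof of Supporting Lemmas

### A.1 Proof of Lemma 6.1

We use the following published result.

**Lemma A.1** (Cao and Gu, 2019, Lemmas 4.1 and B.3). Fix unit vectors $x_1,\dots,x_n$ and a radius $m^{-1/2}\le\omega\le cL^{-6}\log^{-3}m$. With probability at least $1-CnL^2\exp(-cm\omega^{2/3}L)$, the following holds for all $i$ and $l$, and all $\theta,\theta'$ whose layers are within Frobenius distance $\omega$ of those of $\theta_0$. We have $\|\nabla_{W_l}f(\theta;x_i)\|_F\le C\sqrt m$ and

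$$
|f(\theta';x_i)-f(\theta;x_i)-\langle\nabla f(\theta;x_i),\theta'-\theta\rangle|
\le C\omega^{1/3}L^2\sqrt{m\log m}\sum_{l}\|W_l'-W_l\|_2 .
$$

Write $F(w;x)=f(\theta_0+w/\sqrt m;x)$ and $\varepsilon=L^{5/2}m^{-1/6}\sqrt{\log m}$. Take a $(1/m)$-net of the unit sphere with at most $(3m)^d$ points. Apply Lemma A.1 to this net with $\omega=R/\sqrt m$, for every admissible $R\in\{1,2,4,\dots\}$. Since $m\omega^{2/3}\ge m^{2/3}$, the total failure probability is at most $\delta/2$. The standard Gaussian matrix bound shows that the initial $W_1$ has operator norm at most $C$, except with probability $\delta/2$.

**Net points.** For a net point $x'$ and $\|w\|,\|v\|\le R$, we have $\|\nabla F(w;x')\|^2\le CL$ and

$$
|F(v;x')-F(w;x')-\langle\nabla F(w;x'),v-w\rangle|\le C\varepsilon R^{1/3}\|v-w\|.\tag{A.1}
$$

Let $\|w\|\le R/2$ and $\|\xi\|=R/2$. Applying (A.1) to the pairs $(w,w+\xi)$, $(0,w+\xi)$ and $(0,w)$ gives $|\langle\nabla F(w;x')-\psi(x'),\xi\rangle|\le C\varepsilon R^{4/3}$. Hence

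$$
\|\nabla F(w;x')-\psi(x')\|\le C\varepsilon R^{1/3}.\tag{A.2}
$$

**All inputs.** Let $x$ be a unit vector with nearest net point $x'$. Given $w$, choose a dyadic $R$ with $2(1+\|w\|)\le R\le4(1+\|w\|)$. This $R$ is admissible if the constant in $R_m$ is small enough.

Define $w^\sharp$ by replacing the first layer $W_1$ with $W_1+W_1(x-x')x'^\top$. Then $\|w^\sharp-w\|\le C/\sqrt m\le1$, and all preactivations at $(w,x)$ and $(w^\sharp,x')$ coincide. Thus $F(w;x)=F(w^\sharp;x')$. The gradients also agree, except that their first blocks are $vx^\top$ and $vx'^\top$ for a common vector $v$.

It follows that $\|\nabla F(w;x)\|^2\le CL$ and, by (A.2),

$$
\|\nabla F(w;x)-\psi(x')\|\le C\varepsilon R^{1/3}+C\sqrt L/m\le C\varepsilon R^{1/3}.
$$

The case $w=0$ gives

$$
\|\psi(x)-\psi(x')\|\le C\varepsilon,\tag{A.3}
$$

and the second claim follows by the triangle inequality.

For the third claim, apply (A.1) to $(0,w^\sharp)$ and $(0,0^\sharp)$, and then use (A.3):

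$$
F(w;x)-F(0;x)=\langle\psi(x'),w^\sharp-0^\sharp\rangle+O(\varepsilon R^{4/3})
=\langle\psi(x),w\rangle+O(\varepsilon R^{4/3}).
$$

Positive homogeneity in $x$ extends all three bounds to the unit ball. ∎

### A.2 Proof of Lemma 6.2

Suppose inductively that $\|w_k\|^2\le2H^2/\lambda$. Then $U_k\le3H^2/\lambda$, and Lemma 6.1 applies by (6.1). By (6.2),

$$
(2\varepsilon_mU_k^{2/3})^2\le24c_0H^2\le H^2/4 .
$$

At the sampled state-action pair, Lemma 6.1 therefore gives

$$
|\langle\nabla Q_{w_k},w_k\rangle-(Q_{w_k}-Q_0)|\le2\varepsilon_mU_k^{2/3}\le H/2 .
$$

Clipping ensures $|y_k-Q_0|\le H/2$. Hence $\langle\nabla Q_{w_k},w_k\rangle=\Delta_k+\zeta_k$ with $|\zeta_k|\le H$. In particular, $|\Delta_k|\le H+\sqrt K\|w_k\|$, so $\Delta_k^2\le2KU_k$.

Using $-2\Delta_k\zeta_k\le\Delta_k^2/2+2H^2$, $\eta K\le1/4$ and $\eta\lambda\le1/2$, we obtain

$$
\begin{aligned}
\|w_{k+1}\|^2
&\le(1-2\eta\lambda)\|w_k\|^2-2\eta\Delta_k(\Delta_k+\zeta_k)+2\eta^2K\Delta_k^2+2\eta^2\lambda^2\|w_k\|^2\\
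&\le(1-\eta\lambda)\|w_k\|^2-\eta\Delta_k^2+2\eta H^2 .
\end{aligned}
$$

This closes the induction. The bound on $\bar w_k$ follows because it is a convex combination of the $w_j$.

Finally, put $b=3\eta H^2\le U_k$. The last display gives

$$
U_{k+1}\le(1-\eta\lambda)U_k-\eta\Delta_k^2+b\le U_k+b\le2U_k .
$$

By concavity of the cube root,

$$
U_{k+1}^{4/3}\le U_{k+1}U_k^{1/3}\Big(1+\frac b{3U_k}\Big)\le U_k^{1/3}(U_{k+1}+b).
$$

Substituting the first bound on $U_{k+1}$ proves (6.3). ∎

### A.3 Proof of Lemma 6.3

We drop the index $k$. One update changes $z$ by $-\nu A^{-1}g$ and changes $\bar e+z$ by $\nu(e-\bar e-A^{-1}g)$. The squared $A$-norms of these two increments have total conditional expectation at most $\nu^2S_k$.

Put $F=A\bar e-h$. Since $\mathbb E_kg=Ae-h$, the conditional means of the two increments are $-\nu(e-\bar e+A^{-1}F)$ and $-\nu A^{-1}F$, respectively. Using $Az=\lambda e/8$, we get

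$$
\mathbb E_kV_{k+1}\le V_k+\nu\Big(-2\langle\bar e,F\rangle-4\langle z,F\rangle-\frac\lambda4\langle e,e-\bar e\rangle\Big)+\nu^2S_k .
$$

The three terms in parentheses satisfy

$$
\begin{aligned}
-2\langle\bar e,F\rangle&=\|h\|_{A^{-1}}^2-\|\bar e\|_A^2-\|F\|_{A^{-1}}^2,\\
-4\langle z,F\rangle&\le\|F\|_{A^{-1}}^2+4\|z\|_A^2\le\|F\|_{A^{-1}}^2+\tfrac\lambda{16}\|e\|^2,\\
-\tfrac\lambda4\langle e,e-\bar e\rangle&\le\tfrac\lambda8\|\bar e\|^2-\tfrac\lambda8\|e\|^2 .
\end{aligned}
$$

Their sum is at most $\|h\|_{A^{-1}}^2-\|\bar e\|_\Sigma^2-\frac{7\lambda}8\|\bar e\|^2-\frac\lambda{16}\|e\|^2$. ∎

### A.4 Proof of Lemma 6.4

**The term $S_k$.** Write $g_k=\Delta_k\psi+\Delta_k(\nabla Q_{w_k}-\psi)+\lambda w_k$, and note that $\mathbb E\|\psi\|_{A^{-1}}^2=d_{\rm eff}(\lambda)$. Lemmas 6.1 and 6.2, together with (6.2), give

$$
\mathbb E_k\|g_k\|_{A^{-1}}^2
\le6KU_k\big(d_{\rm eff}(\lambda)+\varepsilon_m^2U_k^{1/3}/\lambda\big)+3\lambda U_k\le9KDU_k .
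$$

Since $\|A\|_2\le2K$, we also have $\|w_k-\bar w_k\|_A^2\le4K(U_k+\bar U_k)$. Thus $S_k\le35KD(U_k+\bar U_k)$. The first claim follows from $\nu=c_0\lambda/(8KD)$.

**The term $h_k$.** Given the past and the sampled pair $(s,a)$, the mean of $\Delta_k$ is

$$
Q_{w_k}-\mathcal TQ_{\bar w_k}=\langle\psi,e_k\rangle-q,
$$

where

$$
q=(\mathcal T\hat Q_{\bar w_k}-\mathcal T\hat Q_u)+(\mathcal T\hat Q_u-\hat Q_u)+(\mathcal TQ_{\bar w_k}-\mathcal T\hat Q_{\bar w_k})+(\hat Q_{w_k}-Q_{w_k}).
$$

Let $\xi=\mathbb E_k[\Delta_k(\nabla Q_{w_k}-\psi)]$. Then $h_k=\mathbb E_{\mu,\pi}[\psi q]-\xi-\lambda u$. For every $v$,

$$
\langle v,h_k\rangle\le\|v\|_\Sigma\|\Pi q\|_\mu+\|v\|\,\|\xi+\lambda u\|
\le\|v\|_A\big(\|\Pi q\|_\mu^2+\|\xi+\lambda u\|^2/\lambda\big)^{1/2}.
$$

Consequently,

$$
\|h_k\|_{A^{-1}}^2\le\|\Pi q\|_\mu^2+2\lambda\|u\|^2+2\|\xi\|^2/\lambda.\tag{A.4}
$$

Lemma 6.1 gives $\|\xi\|^2\le\varepsilon_m^2U_k^{1/3}\mathbb E_k\Delta_k^2$. Assumption 5.2, inequality (3.1) and Lemma 6.1 give

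$$
\|\Pi q\|_\mu\le\kappa\|\bar e_k\|_\Sigma+\mathcal E(u)+\varepsilon_m(U_k^{2/3}+\bar U_k^{2/3}).
$$

By convexity, $(\kappa x+y)^2\le\kappa x^2+y^2/\beta$. Hence

$$
\|\Pi q\|_\mu^2\le\kappa\|\bar e_k\|_\Sigma^2+\frac{2\mathcal E(u)^2}\beta+\frac{4\varepsilon_m^2}\beta(U_k^{4/3}+\bar U_k^{4/3}).
$$

By (6.2), the last term is at most $8c_0\lambda(U_k+\bar U_k)$. Substituting into (A.4) completes the proof. ∎

### A.5 Proof of Lemma 6.5

We first bound the modulus of continuity of $\Theta$. Since $J_1'=J_0\le1$ and $J_1(1)=1$, we have $J_1(z)\ge z$. If the unit vectors $x,x'$ form an angle $\vartheta\le\pi/2$, then (6.6) gives

$$
\Theta(x,x')\ge L\cos\vartheta\,(1-\vartheta/\pi)^{L-1}\ge L(1-L\vartheta).
$$

The final bound also holds for $\vartheta>\pi/2$, because $|\Theta|\le L$. As $\Theta(x,x)=L$,

$$
\|\Theta(x,\cdot)-\Theta(x',\cdot)\|_{\mathcal H}^2=2L-2\Theta(x,x')\le\pi L^2\|x-x'\|.\tag{A.5}
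$$

The vector $\tilde\psi(x)$ is the gradient of the network with respect to its weights rescaled to be standard Gaussian. For this parameterization, Theorem 3.1 of Arora et al. (2019) states the following. If $m\ge CL^6\zeta^{-4}\log(L/\delta')$, then any fixed pair in the unit ball satisfies $|\langle\tilde\psi(x),\tilde\psi(x')\rangle-\Theta(x,x')|\le L\zeta$ with probability at least $1-\delta'$.

Apply this with $\delta'=\delta(3m)^{-2d}$ to all pairs in the net of Section A.1. The error on the net is at most

$$
C_L\big(d\log(m/\delta)/m\big)^{1/4}\le C_Lm^{-1/6}.
$$

By (A.3) and (A.5), moving to arbitrary unit vectors adds at most $C_L\varepsilon_m$. This proves the first claim. The second follows from the first, from (A.5), and from $\|\psi(x)-\psi(x')\|\le\|\tilde\psi(x)-\tilde\psi(x')\|$. ∎

## B Proof of the Lower Bounds

In this appendix, constants may depend on $L$, $p$ and $\gamma$. All MDPs have one action, so Assumption 5.2 holds with $\kappa=\gamma$ by (3.1). All chains start from $\mu$.

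### B.1 Proof of Theorem 5.8

We use Assouad's method. The Gram matrix is bounded through Hadamard powers, as in Nguyen et al. (2021).

**Inputs.** Let $k$ be the smallest even integer with $k\ge T^{1/(2p+1)}$. Put $\mathcal S=\{\pm1,\dots,\pm k\}^p$ and $n=(2k)^p$. Define

$$
y_s=\frac{s}{2k\sqrt p},\qquad \phi(s)=\big(y_s,\sqrt{1-\|y_s\|^2},0,\dots,0\big).
$$

Since $\|y_s\|\le1/2$,

$$
0\le\langle\phi(s),\phi(s')\rangle\le\exp\big(-\|s-s'\|^2/(8k^2p)\big).
$$

For integers $\ell\ge Ck^2$, the matrix $[\langle\phi(s),\phi(s')\rangle^\ell]$ therefore has unit diagonal and off-diagonal row sums at most $1/2$. So it dominates $I/2$. For all other $\ell\ge0$ it is positive semidefinite.

The functions $J_0$ and $J_1$ have nonnegative Taylor coefficients. By (6.6), $\Theta$ is a power series in $\varrho_0$ whose coefficients dominate those of $2^{2-L}\varrho_0J_0(\varrho_0)$. Hence the coefficient of $\varrho_0$ is at least $2^{1-L}$. By the series for $\arcsin$, the coefficient of $\varrho_0^{2i}$ is at least $ci^{-3/2}$ for $i\ge1$.

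The first fact shows that $x\mapsto x_1$ has $\mathcal H$-norm at most $C$. The second gives

$$
[\Theta(\phi(s),\phi(s'))]\succeq c\sum_{i\ge Ck^2}i^{-3/2}I\succeq\frac ckI.\tag{B.1}
$$

Thus every $h:\mathcal S\to\mathbb R$ has an interpolant in $\mathcal H$ of squared norm at most $Ck\sum_sh(s)^2$.

**The family.** Let $r(s)=v\,y_{s,1}$ for a small constant $v\in(0,1)$, and let $\chi(s)=\operatorname{sign}(s_1)$. Split $\mathcal S$ into $n/2$ pairs on each of which $\chi$ is constant. Let $\omega$ range over the functions $\mathcal S\to\{\pm1\}$ that take opposite values on each pair. Define

$$
\mathcal P_\omega(s'|s)=\frac{1+a\,\omega(s)\chi(s')}n,\qquad a^2=\frac n{16T}.
$$

For large $T$ we have $a\le1/2$. The functions $r$, $\chi$, $\omega$ and $\omega\chi$ each sum to zero. Hence $\mu$ is uniform, and the law after two steps is exactly $\mu$. The law after one step is at distance $a/2$ from $\mu$. This verifies Assumption 5.1.

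Substitution into the Bellman equation gives

$$
Q^*_\omega=r+b\,\omega,\qquad b=\frac{\gamma a}n\sum_s|r(s)|\in\Big[\frac{\gamma av}{4\sqrt p},\,av\Big].
$$

Since $knb^2\le v^2kn^2/T\le Cv^2$, the function $Q^*_\omega$ has an interpolant of norm at most $Cv$. This is at most $1$ for small $v$.

**Testing.** Suppose $\omega$ and $\omega'$ differ on a single pair. By the chain rule and stationarity, the Kullback–Leibler divergence between the two trajectory laws is

$$
T\cdot\frac2n\cdot a\log\frac{1+a}{1-a}\le\frac{8Ta^2}n=\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any guess of the orientation of a pair is therefore wrong with probability at least $1/4$.

Guess each orientation by the candidate nearest to $\tilde Q$ on that pair. A wrong guess contributes at least $2b^2/n$ to $\|\tilde Q-Q^*_\omega\|_\mu^2$. Summing over the $n/2$ pairs, the Bayes risk is at least

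$$
b^2/4\ge cn/T\ge cT^{-(p+1)/(2p+1)}.\qquad∎
$$

### B.2 Proof of Proposition 5.9

Take three of the inputs of Section B.1 with $p=1$ and $k=2$, and call them $x_1,x_2,x_3$. By (B.1) and Lemma 6.5, for large $m$ the Gram matrix of the $\psi(x_i)$ has eigenvalues in $[c,C]$. Write

$$
\psi(x_3)=b_1\psi(x_1)+b_2\psi(x_2)+\psi^\perp,
$$

where $\psi^\perp$ is orthogonal to $\psi(x_1)$ and $\psi(x_2)$, and $|b_i|\le C$.

Put $\epsilon=T^{-1/4}$. Give the three states the inputs $x_1,x_2,\epsilon x_3$ and uniform transitions. Let $Q^*=(0,v^2,v\epsilon)$ and $r=Q^*-\gamma\,\mathbb E_\mu Q^*$. For a small constant $v$, we have $|r|\le1$ and $|b_2|v\le1/2$, and $Q^*$ has an interpolant of norm at most $1$ by homogeneity.

Let $E_t=\hat Q_{w_t}-Q^*$ and $a=T^{-1}\sum_{t<T}\mathbb E\|E_t\|_\infty^2$. Suppose that $a\le c_*\epsilon^2$ for a sufficiently small constant $c_*$. Choose $t\in[T/2,T)$ with $\mathbb E\|E_t\|_\infty^2\le3a$.

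Let $\Delta_j$ denote the TD error at time $j$. Given $(w_j,s_j)$, its mean is at most $2\|E_j\|_\infty$ in absolute value, and its variance is

$$
\gamma^2\operatorname{Var}_\mu(\hat Q_{w_j})\ge c-C\|E_j\|_\infty^2 .
$$

**The step size cannot be small.** Let $Y_j=E_j(3)-\epsilon b_1E_j(1)-\epsilon b_2E_j(2)$. Then $|Y_0|\ge v\epsilon/2$ and

$$
Y_{j+1}-Y_j=-\eta\epsilon^2\|\psi^\perp\|^2\Delta_j\mathbf 1\{s_j=3\}.
$$

So $|\mathbb EY_t-Y_0|\le C\eta\epsilon^2T\sqrt a$. On the other hand, $|\mathbb EY_t|\le C\sqrt a\le v\epsilon/4$. For small $c_*$, these bounds force $\eta\ge1/(\epsilon^2T)=\epsilon^2$.

**The noise is then too large.** We have $E_{j+1}(1)=E_j(1)-\eta\Delta_j\langle\psi(x_1),\psi(s_j)\rangle$. Expand the square, and keep the quadratic term only on the event $\{s_j=1\}$. This gives

$$
\mathbb EE_{j+1}(1)^2\ge\mathbb EE_j(1)^2+c\eta^2-C(\eta+\eta^2)\,\mathbb E\|E_j\|_\infty^2 .
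$$

Summing over $j<t$ yields $3a\ge c\eta^2T/2-C(\eta+\eta^2)Ta$. Hence

$$
a\ge c'\min\{\eta^2T,\eta,1\}\ge c'\epsilon^2,
$$

with $c'$ independent of $c_*$. This is a contradiction when $c_*<c'$. Thus $a>c_*/\sqrt T$, and the claim follows from $\|\cdot\|_\mu^2\ge\|\cdot\|_\infty^2/3$. ∎
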